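\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\arcosh}{arcosh}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The exact limit on the number of groups in Posterior Bootstrap for misspecified hierarchical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

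\begin{abstract}
We determine how many groups of $n$ observations a hierarchical model can contain before calibrated inference on its hyperparameter at the parametric rate becomes impossible, when both levels may be misspecified. For analytic models on an arbitrary sample space there is an exact threshold $\kappa^*$. With $K=e^{\kappa n}$ groups and $\kappa<\kappa^*$, a corrected Posterior Bootstrap reproduces the inference of an analyst who knows every group parameter. For $\kappa>\kappa^*$ no method can do so, and we find the exact exponent of the minimax risk. Both quantities are determined by how far the weighted likelihood estimator can be continued to complex weights. For unrestricted group distributions they are given by a closed formula that involves a single number from the model. For categorical data they are attained by an explicit iteration of Posterior Bootstrap with pseudo-samples, which needs no knowledge of $\kappa^*$.
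\end{abstract}

\section{Introduction}
\subsection{Misspecified hierarchical models and robust inference}

A hierarchical model makes two assumptions, one on the observations within a group and one on the variation between groups, and either may be wrong. We consider the working model
\begin{equation}\label{eq:model}
x_{k,1},\ldots,x_{k,n}\sim f(x|\theta_k),\qquad \theta_k\sim g(\theta|\lambda),\qquad \lambda\sim\pi(\lambda),\qquad k=1,\ldots,K,
\end{equation}
where $\sim$ denotes independent sampling. The data are in fact generated by
\begin{equation}\label{eq:truth}
x_{k,1},\ldots,x_{k,n}\sim P_k,\qquad P_1,\ldots,P_K\sim Q,
\end{equation}
for an unknown law $Q$ on a class $\cP$ of distributions on a space $\cX$. The pseudo-true parameters of the two levels are
\[
\theta(P)=\argmax_\theta E_P\{\log f(X|\theta)\},\qquad
\lambda^*(Q)=\argmax_\lambda E_Q[\log g\{\theta(P)|\lambda\}].
\]

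For a single sample, Weighted Likelihood Bootstrap \citep{newton1994} gives credible sets that remain valid under misspecification \citep{lyddon2019}. \citet{pompe2021} extended it to \eqref{eq:model}, priors included, under the name Posterior Bootstrap. Theorem~3 of that paper shows that the draws of $\lambda$ behave as if the parameters $\theta(P_k)$ had been observed, provided that $K=o(n^{1/2}/\log n)$. Hierarchical models are most useful in the opposite situation of many small groups. This raises the question of how large $K$ can really be, for this or any other algorithm.

In this paper we answer the question exactly for analytic models whose upper level is an exponential family. Theorem~\ref{thm:threshold} identifies a constant $\kappa^*$ such that the conclusion of \citet{pompe2021} can be achieved when $\log K/n$ stays below $\kappa^*$, and cannot be achieved uniformly in $Q$ when it stays above. Theorem~\ref{thm:rate} gives the exponent of the minimax risk on both sides. When $\cP$ contains all distributions, Theorem~\ref{thm:closed} shows that the answer depends only on the smallest value $R$ of $\sum_i|w_i|$ at which the weighted likelihood fit breaks down, over \emph{complex} weights with $\sum_iw_i=1$. If $R\ge5/4$, for instance, the critical number of groups is
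\[
K=\{R+(R^2-1)^{1/2}\}^{2n}
\]
on the exponential scale. Theorem~\ref{thm:algorithm} provides an explicit algorithm that reaches the threshold for categorical data.

\subsection{Incidental parameters and bias correction}

The obstacle is the incidental parameter problem of \citet{neyman1948}: the bias from estimating each $\theta_k$ does not average out, and it has to be smaller than $K^{-1/2}$. Corrections of a fixed order let $K$ grow as a power of $n$ \citep{hahn2004,dhaene2015,bonhomme2024}. For a correctly specified $f$, \citet{dhaene2023} iterate a correction based on the posterior predictive distribution, and \citet{beyhum2026} study its infinite-order limit for average effects. A different Bayesian bootstrap for misspecified multilevel data is proposed by \citet{nobre2026}.

That the relevant scale is $n\asymp\log K$ is to be expected from earlier work. Identified sets in discrete panel models can shrink exponentially in $n$ \citep{chernozhukov2013}, and the rates for estimating a binomial mixing distribution change at this scale \citep{vinayak2019,lee2026}. \citet{nacu2005} proved a qualitative equivalence between analyticity of a function of a Bernoulli parameter and its simulation from a sample size with exponential tails. For linear functionals of a mixing distribution, \citet{juditsky2009} and \citet{polyanskiy2019} reduce the minimax risk to a trade-off between bias and variance. We use this reduction. Our contribution is to solve the resulting problem exactly on the exponential scale, for every analytic functional and on an arbitrary sample space. We know of no earlier determination of the threshold.

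\subsection{Plurisubharmonic functions}\label{sec:psh}

Expansions in powers of $n^{-1/2}$ cannot detect an exponentially small bias, so we use complex analysis instead. A function of several complex variables is plurisubharmonic if it is upper semicontinuous and subharmonic, or identically $-\infty$, on every complex line. Examples are $\log|h|$ for holomorphic $h$ and the logarithm of a norm. We use the following standard facts \citep{klimek1991,jarnicki2000}.
\begin{enumerate}[(P1)]
\item Plurisubharmonicity is preserved by composition with holomorphic maps, and by taking a supremum if the supremum is continuous.
\item If $V$ is plurisubharmonic everywhere, $v$ is plurisubharmonic on an open set $D$, and $\limsup v\le V$ on $\partial D$, then the function equal to $\max(v,V)$ on $D$ and to $V$ elsewhere is plurisubharmonic.
\item A function that is plurisubharmonic off a complex hyperplane, and locally bounded above near it, extends plurisubharmonically across it by upper limits.
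\item If $W$ is plurisubharmonic on $\C^N$ and $W(\zeta z)=W(z)+2\log|\zeta|$ for $\zeta\in\C$, then $\Omega=\{W<c\}$ is a pseudoconvex domain. Every holomorphic function on $\Omega$ is the sum of its homogeneous Taylor terms.
\end{enumerate}
We also need Cartan's extension theorem: if $\Omega$ is pseudoconvex and $H$ is an affine complex hyperplane, every holomorphic function on $\Omega\cap H$ extends holomorphically to $\Omega$ \citep[Section~7.4]{hormander1990}.

The Bernstein--Walsh--Siciak theorem relates the rate of polynomial approximation of a function to its continuation to level sets of an extremal plurisubharmonic function. Proposition~\ref{prop:main} below is a statistical counterpart, in which the polynomial must also have an unbiased estimator of controlled variance. Weighted extremal functions and their homogeneous lifts are due to \citet{siciak1981}.

\section{Posterior Bootstrap with corrected group statistics}
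\subsection{Methodology}

Let the upper level be an exponential family, $g(\theta|\lambda)=g_0(\theta)\exp\{\lambda^Tt(\theta)-\psi(\lambda)\}$ with $\lambda\in\R^q$, and put $T(P)=t\{\theta(P)\}$. Then $\nabla\psi\{\lambda^*(Q)\}=E_Q\{T(P)\}$. Algorithm~\ref{alg:main} replaces the unobserved $T(P_k)$ by a statistic $u$ of group $k$. We take any $u:\cX^n\to\R^q$ for which
\begin{equation}\label{eq:criterion}
\sup_{P\in\cP}\left\{K|E_Pu-T(P)|^2+E_P|u-E_Pu|^2\right\}
\end{equation}
is within $1/n$ of its infimum. This is a convex problem that does not involve the data, and Section~\ref{sec:pseudo} gives an explicit substitute for categorical observations. The prior enters through a fixed weight $w_g\ge0$, as in \citet{pompe2021}.

\begin{algorithm}[!ht]
\caption{Posterior Bootstrap with corrected group statistics}\label{alg:main}
\begin{algorithmic}[1]
\State Compute $u_k=u(x_{k,1},\ldots,x_{k,n})$ for $k=1,\ldots,K$.
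\For{each required draw} \Comment{in parallel}
\State Generate $v_1,\ldots,v_K\sim\mathrm{Exp}(1)$.
\State Output $\tilde\lambda=\argmax_{\lambda\in\Lambda}\big[\sum_kv_k\{\lambda^Tu_k-\psi(\lambda)\}+w_g\log\pi(\lambda)\big]$.
\EndFor
\end{algorithmic}
\end{algorithm}

We write $\tilde\lambda^\circ$ for the oracle draw, which uses the same $v_k$ with $T(P_k)$ in place of $u_k$, and $\hat\lambda^\circ$ for the maximum likelihood estimator based on $\theta(P_1),\ldots,\theta(P_K)$.

\subsection{Asymptotic results for Algorithm~\ref{alg:main}}

For a measure $\mu$ and a function $\varphi$, let $\mu\varphi=\int\varphi\,\mathrm d\mu$. Points of $\cX$ are assumed measurable.

\begin{assumption}\label{as:class}(Class of group distributions).
There are a real Banach space $\mathbb B$, a measurable map $\varphi:\cX\to\mathbb B$ with totally bounded range, and a closed convex set $\mathcal C\subseteq\mathbb B$ such that $\cP=\{P:P\varphi\in\mathcal C\}$. For some $P_0$, the point $P_0\varphi$ is interior to $\mathcal C$.
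\end{assumption}

\begin{assumption}\label{as:analytic}(Analyticity).
The functional $T$ is not constant on $\cP$, and $T(P)=F(P\varphi)$, where $F$ is bounded and holomorphic on an $\epsilon_0$-neighbourhood of $\{P\varphi:P\in\cP\}$ in the complexification of $\mathbb B$.
\end{assumption}

\begin{assumption}\label{as:upper}(Upper level).
The family $g$ is minimal, $\Lambda$ is a compact convex subset of the interior of its natural parameter space, and $\log\pi$ is twice continuously differentiable near $\Lambda$. The class $\cQ$ consists of all laws $Q$ on $\cP$ with $\lambda^*(Q)\in\Lambda_1$, where $\Lambda_1$ is a compact subset of the interior of $\Lambda$. For some $Q_*$, the point $\lambda^*(Q_*)$ is interior to $\Lambda_1$.
\end{assumption}

\begin{remark}
If $f$ is an exponential family, $\varphi$ can be taken to be its sufficient statistic. More generally, let $\theta$ range over a closed ball $\Theta\subset\R^d$. Suppose that $t$ and $\log f(x|\cdot)$ are holomorphic and bounded, uniformly in $x$, on a complex neighbourhood of $\Theta$. Let $\cP$ consist of those $P$ for which $E_P\log f(X|\cdot)$ has Hessian at most $-cI$ on $\Theta$ and outward derivative at most $-c$ on $\partial\Theta$, where $c>0$ and both inequalities are strict for some $P$. Then Assumptions~\ref{as:class} and~\ref{as:analytic} hold with $\varphi(x)=\log f(x|\cdot)$ and the supremum norm on a smaller neighbourhood. Total boundedness is Montel's theorem, and $F$ comes from the holomorphic implicit function theorem.
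\end{remark}

We now define the threshold. By total boundedness we may take $P_0$ to have finite support. Throughout, $A$ denotes a finite subset of $\cX$ that contains this support, $\cP_A$ is the set of members of $\cP$ supported on $A$, and
\[
H_A=\Big\{z\in\C^A:\sum_{a\in A}z_a=1\Big\}
\]
is the space of complex weights on $A$. For $z\in\cP_A$, the value $T(z)$ is $t$ evaluated at the weighted likelihood estimator with weights $z$. For $z\in\C^A$ let
\[
\|z\|_A^2=\inf_{p\in\cP_A,\ p>0}\ \sum_{a\in A}\frac{|z_a|^2}{p_a},\qquad \Phi_A(z)=\log\|z\|_A^2 .
\]
On $H_A$, the quantity $\|z\|_A^2-1$ is the $\chi^2$ distance from $z$ to $\cP_A$. For $\kappa>0$ define
\begin{equation}\label{eq:V}
V_{A,\kappa}=\sup\{v:\ v\text{ plurisubharmonic on }H_A,\ \ v\le\Phi_A\text{ on }H_A,\ \ v\le-\kappa\text{ on }\cP_A\}.
\end{equation}
For $0<\eta<\kappa$, the set $D_A(\kappa,\eta)=\{V_{A,\kappa}<-\eta\}$ is an open neighbourhood of $\cP_A$, by Lemma~\ref{lem:V} below. We say that $T$ \emph{extends at level} $(\kappa,\eta)$ if, for every $A$, its restriction to $\cP_A$ has a holomorphic extension to $D_A(\kappa,\eta)$, with a bound that does not depend on $A$. Finally, let
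\[
\Delta(\kappa)=\inf\{\eta\in(0,\kappa):T\text{ extends at level }(\kappa,\eta)\},\qquad
\kappa^*=\sup\{\kappa:\Delta(\kappa)=0\}.
\]

\begin{thm}\label{thm:threshold}
Let Assumptions~\ref{as:class}--\ref{as:upper} hold. Then $\kappa^*>0$, and $\kappa^*<\infty$ unless $T$ extends to an entire function on every $H_A$. Let $K=K_n\to\infty$.
\begin{enumerate}[a)]
\item If $\limsup n^{-1}\log K<\kappa^*$, then \eqref{eq:criterion} is $O(1/n)$ and, uniformly over $Q\in\cQ$,
\[
K^{1/2}(\tilde\lambda-\tilde\lambda^\circ)=O_P(n^{-1/2}).
\]
For each $Q\in\cQ$, the law of $K^{1/2}(\tilde\lambda-\hat\lambda^\circ)$ under the weights $v_k$ converges weakly, in probability, to $N(0,J_g^{-1}I_gJ_g^{-1})$, where $I_g=\var_Q\{T(P)\}$ and $J_g=D^2\psi(\lambda^*)$.
\item If $\liminf n^{-1}\log K>\kappa^*$, there is $c>0$ such that for infinitely many $n$ there are $Q_n,Q_n'\in\cQ$ with
\[
|\lambda^*(Q_n)-\lambda^*(Q_n')|\ge e^{cn}K^{-1/2},
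\]
under which the laws of the entire dataset are within total variation distance $e^{-cn}$.
\end{enumerate}
\end{thm}

The limit in a) is also the sampling limit of $K^{1/2}(\hat\lambda^\circ-\lambda^*)$. Hence, if $I_g$ is nonsingular, equal-tailed credible intervals have the correct asymptotic coverage. In case b), any region with coverage at least $1-\alpha$ over $\cQ$ contains both $\lambda^*(Q_n)$ and $\lambda^*(Q_n')$ with probability at least $1-2\alpha-o(1)$ under $Q_n$. It is then exponentially wider than the oracle region. The next result measures the loss exactly.

\begin{thm}\label{thm:rate}
Let Assumptions~\ref{as:class}--\ref{as:upper} hold and let $n^{-1}\log K_n\to\kappa\in(0,\infty)$. Then, with the infimum taken over all estimators,
\[
\limsup_{n\to\infty}\frac1n\log\Big\{K_n\inf_{\hat\lambda}\sup_{Q\in\cQ}E|\hat\lambda-\lambda^*(Q)|^2\Big\}=\Delta(\kappa).
\]
\end{thm}

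Both theorems rest on a statement about a single group. For $L\ge1$ let
\[
\cE(L,n)=\inf_{u:\cX^n\to\R^q}\ \sup_{P\in\cP}\left\{L|E_Pu-T(P)|^2+E_P|u|^2\right\},
\]
and define $\cE_A(L,n)$ in the same way with $\cP_A$ in place of $\cP$.

\begin{prop}\label{prop:main}
Under Assumptions~\ref{as:class} and~\ref{as:analytic}, for every $\kappa>0$,
\[
\limsup_{n\to\infty}\frac1n\log\cE(e^{\kappa n},n)=\limsup_{n\to\infty}\frac1n\log\sup_A\cE_A(e^{\kappa n},n)=\Delta(\kappa).
\]
In particular $\Delta$ is nondecreasing.
\end{prop}

The idea of the proof is as follows. The mean of a statistic is a polynomial in the weights. Its bias controls this polynomial on $\cP_A$ and its second moment controls it at complex weights, which gives the two constraints in \eqref{eq:V}. Good statistics therefore force $T$ to extend. Conversely, if $T$ extends, Cartan's theorem extends it further to weights that do not sum to one. The homogeneous Taylor term of degree $m$ of this extension is the mean of a statistic of $m$ observations, and the sum of these statistics over $m\le n$ has the required bias and variance. To reach a general $\cX$ we round the observations to a finite set, and show that an arbitrarily small fraction of the sample suffices to correct the rounding error. The full proofs are in Appendices~\ref{app:prop} and~\ref{app:thms}.

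\begin{remark}
Analyticity is necessary for exponentially many groups. The lower bounds, Lemma~\ref{lem:two} and Section~\ref{app:lower}, use only that $T$ is bounded and continuous on each $\cP_A$. They show that a minimax risk of order $1/K$ for $K=\lceil e^{\kappa n}\rceil$ and all large $n$ forces $T$ to be analytic on each $\cP_A$.
\end{remark}

\subsection{The threshold for unrestricted group distributions}

Suppose that $\cP$ contains every distribution on $\cX$. Let $R\in(1,\infty]$ be the supremum of those $R'>1$ for which $T$ extends holomorphically to $\{z\in H_A:\sum_a|z_a|<R'\}$ for every $A$, with a bound independent of $A$. Put $\rho=\arcosh R$ and
\[
\cI(s)=\tfrac12(1+s)\log(1+s)+\tfrac12(1-s)\log(1-s),\qquad 0\le s\le1 .
\]
Let $s_\kappa$ solve $2\cI(s_\kappa)=\kappa$ if $\kappa<\log4$, and let $s_\kappa=1$ otherwise.

\begin{thm}\label{thm:closed}
Let Assumptions~\ref{as:class} and~\ref{as:analytic} hold with $\mathcal C=\mathbb B$. Then $\Delta(\kappa)=\max(0,\kappa-2\rho s_\kappa)$, and
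\[
\kappa^*=\begin{cases}2\rho,&R\ge5/4,\\[2pt] 2\rho s,\ \text{ where $s\in(0,1)$ solves }\cI(s)=\rho s,&R<5/4.\end{cases}
\]
In both cases $\kappa^*\le8(R-1)$.
\end{thm}

The proof is in Appendix~\ref{app:closed}. Given $R$, neither the dimension of $\theta$ nor the size of $\cX$ enters the formula.

The two cases differ in nature. Proposition~\ref{prop:main} with large $\kappa$ gives statistics with bias at most $e^{-\rho n+o(n)}$, so the law of the data determines $\lambda^*$ to that accuracy. For $R\ge5/4$, inference at the parametric rate is possible until $K^{-1/2}$ reaches this level. For $R<5/4$ there is a range $\kappa^*<\kappa<2\rho$ in which $\lambda^*$ is identified to within $o(K^{-1/2})$, yet cannot be estimated at the rate $K^{-1/2}$.

\section{Computing the correction via pseudo-samples}\label{sec:pseudo}

Let $\cX$ have $N$ points. Given $m$ observations with count vector $y$, add one pseudo-sample in each category, give all $m+N$ points independent $\mathrm{Exp}(1)$ weights, and normalize. Let $\tilde P$ be the resulting distribution, conditioned to lie in $\cP$. This is a form of Posterior Bootstrap with pseudo-samples \citep{fong2019,pompe2021}, and $\tilde P$ is an exact posterior draw under the uniform prior on $\cP$. Define
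\[
u^{(1)}(y)=E\{T(\tilde P)|y\},\qquad \Xi(y,y')=E\{\mathrm{Multinomial}(y'|m,\tilde P)\,|\,y\}.
\]
Subtracting from a statistic $u$ the posterior mean of its bias gives $u+u^{(1)}-\Xi u$. Repeating this step is the posterior version of bootstrap iteration \citep{hall1988} used by \citet{dhaene2023} and \citet{beyhum2026}. We show that it is optimal when the number of iterations is roughly the number of groups and the result is averaged over large subsamples.

\begin{algorithm}[!ht]
\caption{Corrected group statistic for categorical data}\label{alg:iter}
\begin{algorithmic}[1]
\State Put $d_n=\lceil n^{3/4}\rceil$, $m=n-d_n$ and $L=2^{d_n}K$.
\State Compute $u^{(L)}=\sum_{j=0}^{L-1}(I-\Xi)^ju^{(1)}$ for samples of size $m$.
\State Return $u(x_1,\ldots,x_n)$, the average of $u^{(L)}$ over all subsamples of size $m$.
\end{algorithmic}
\end{algorithm}

The matrix $\Xi$ has at most $(n+1)^{N-1}$ rows, and step 2 takes $O(\log L)$ matrix products by repeated doubling.

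\begin{thm}\label{thm:algorithm}
Let $\cX$ be finite, let Assumptions~\ref{as:class}--\ref{as:upper} hold, and let $u$ be given by Algorithm~\ref{alg:iter}. Then Theorem~\ref{thm:threshold}a) holds for this $u$. Moreover, for every $\kappa\in(0,\infty)$, the estimator $\argmax_{\lambda\in\Lambda}\sum_k\{\lambda^Tu_k-\psi(\lambda)\}$ attains the exponent in Theorem~\ref{thm:rate}.
\end{thm}

The proof is in Appendix~\ref{app:algorithm}.

\section{Illustrations}
\subsection{Group means with a Gamma upper level}\label{sec:gamma}

Let $f$ be the $N(\theta,1)$ density and let $g$ be a Gamma density with unknown shape and rate, so that $t(\theta)=(\log\theta,\theta)$. Suppose only that the observations lie in $[a,b]$, with $a>0$. For complex weights,
\[
\Big|\sum_iz_ix_i-\frac{a+b}2\Big|\le\frac{b-a}2\sum_i|z_i|,
\]
and the weights $(b,-a)/(b-a)$ on the points $(a,b)$ give the mean zero, where $\log\theta$ is singular. Hence
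\[
R=\frac{b+a}{b-a},\qquad e^\rho=\frac{b^{1/2}+a^{1/2}}{b^{1/2}-a^{1/2}} .
\]
The critical number of groups is $9^n$ for $b/a=4$ and $4^n$ for $b/a=9$. For $b/a=100$ it is about $1.17^n$, although the identification error stays below $K^{-1/2}$ up to about $1.49^n$ groups.

In this example the lower bound can be checked independently. On $A=\{a,b\}$, average the criterion defining $\cE_A$ over the $\mathrm{Beta}(1/2,1/2)$ prior. The associated posterior mean operator has Chebyshev eigenfunctions, with eigenvalues $\beta_j=(n!)^2/\{(n-j)!(n+j)!\}$ for $j\le n$ and $\beta_j=0$ for $j>n$ \citep{diaconis2008}. Therefore
\[
\cE_A(K,n)\ge\sum_j\frac{Ka_j^2}{1+K\beta_j},
\]
where $|a_j|\asymp e^{-\rho j}/j$ are the Chebyshev coefficients of $\log\theta$. Since $\beta_j=\exp\{-2n\cI(j/n)+o(n)\}$ for $j\le n$, the term $j=\lceil s_\kappa n\rceil+1$ has exponent $\kappa-2\rho s_\kappa$. This agrees with Theorem~\ref{thm:closed}, and shows that here the upper limit in Theorem~\ref{thm:rate} is a limit.

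\subsection{Dirichlet allocation model}

Let $f$ be multinomial on $N$ categories and let $g$ be a Dirichlet density, as in the application of \citet{pompe2021}. Then $T(p)=(\log p_1,\ldots,\log p_N)$. For $\cP=\{p:\min_ap_a\ge\alpha\}$ with $0<\alpha<1/N$, Algorithm~\ref{alg:iter} attains the threshold, which satisfies
\[
-2\log(1-\alpha)\le\kappa^*\le\frac{16\alpha}{1-N\alpha}.
\]
The number of groups that can be handled is thus exponential in the smallest expected count $n\alpha$.

For the first inequality, take $\kappa=-2\log(1-\alpha)$. The function $2\log|1-z_a|$ satisfies both constraints in \eqref{eq:V}, so $|1-z_a|^2<e^{-\eta}$ on $D_A(\kappa,\eta)$, and $\log z_a$ is holomorphic and bounded there. For the second, write $p_a=\alpha+(1-N\alpha)p_a'$ with $p'$ unrestricted. A sample from $p$ can be simulated from a sample from $p'$, so the threshold for $p'$ is at least $\kappa^*$. That problem has $R\le1+2\alpha/(1-N\alpha)$, and Theorem~\ref{thm:closed} applies.

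\section{Limitations of the results}

The impossibility statement is a minimax one, and in general it holds along a subsequence of sample sizes. We do not treat the critical case $n^{-1}\log K\to\kappa^*$ beyond the exponent in Theorem~\ref{thm:rate}. The assumptions exclude unbounded log likelihoods, dependence within groups, and upper levels that are not exponential families. They also keep the group distributions away from the singularities of $T$, and the correction depends on the class $\cP$ chosen by the analyst.

For an infinite sample space the statistic $u$ is defined through \eqref{eq:criterion}, and we do not give an efficient way to compute it. In Algorithm~\ref{alg:iter} the iteration amplifies errors in $u^{(1)}$ and $\Xi$, so these integrals must be evaluated to high precision. Theorem~\ref{thm:algorithm} takes them to be exact, and its choices of $m$ and $L$ are asymptotic.

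\appendix

\section{Notation and auxiliary results}

We write $\|\cdot\|_1$ for the total variation norm of a complex measure, so that $\|z\|_1=\sum_a|z_a|$, and put $\bar\varphi=\sup_x\|\varphi(x)\|$. Constants $C$ may change from line to line. By Assumption~\ref{as:class} there is $\gamma\in(0,1]$ such that
\begin{equation}\label{eq:slater}
(1-\gamma)P_0+\gamma P\in\cP\quad\text{for every distribution }P.
\end{equation}
Thus $\cP_A$ is a compact convex set with nonempty interior in the simplex, and its strictly positive elements are dense in it. Taking $P$ in \eqref{eq:slater} to be an empirical distribution shows that any statistic with $\sup_{P\in\cP}E_P|u|^2<\infty$ is bounded.

The function $\|\cdot\|_A$ is a norm, because $\sum_a|z_a|^2/p_a$ is jointly convex in $(z,p)$. The Cauchy--Schwarz inequality, and \eqref{eq:slater} with $P=|z|/\|z\|_1$, give
\begin{equation}\label{eq:norms}
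\|z\|_1\le\|z\|_A\le\gamma^{-1/2}\|z\|_1 .
\end{equation}
Hence on $H_A$ the function $\Phi_A$ is plurisubharmonic, nonnegative, zero on $\cP_A$, and Lipschitz in $\|\cdot\|_1$ with constant $2\gamma^{-1/2}$.

\begin{lemma}\label{lem:curve}
Let $v$ be plurisubharmonic on $H=\{z\in\C^N:\sum_az_a=1\}$, with $v\le c_0$ on the real simplex, and put $y(z)=\arcosh\|z\|_1$.
\begin{enumerate}[a)]
\item If $y_1>0$ and $v\le c_1$ on $\{y=y_1\}$, then $v\le c_0+(c_1-c_0)y/y_1$ on $\{y\le y_1\}$.
\item If $v(z)-2\log\|z\|_1$ is bounded above, then $v\le c_0+2y$ on $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\{y=0\}$ is the simplex, so fix $z$ with $y=y(z)>0$. Write $z_a=\xi_a^2$. The equations $\sum_a\xi_a^2=1$ and $\sum_a|\xi_a|^2=\cosh y$ imply that $\xi=e\cosh(y/2)+ie'\sinh(y/2)$ for some real orthonormal vectors $e,e'$. Define
\[
\Gamma_a(\zeta)=\{e_a\cos(\zeta/2)+e_a'\sin(\zeta/2)\}^2,\qquad\zeta\in\C .
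\]
Then $\Gamma$ is a $2\pi$-periodic holomorphic map into $H$, with $\Gamma(iy)=z$ and $\|\Gamma(\zeta)\|_1=\cosh(\operatorname{Im}\zeta)$. By the three circles theorem for subharmonic functions, the maximum of $v\circ\Gamma$ on the line $\operatorname{Im}\zeta=y'$ is convex in $y'$. This proves a), and b) follows on letting $y_1\to\infty$.
\end{proof}

Let $P\in\cP$ and let $\nu$ be a complex measure of total mass zero with $\|\nu\|_1\le r$. The real and imaginary parts of $\nu$ are multiples, by at most $r/2$, of differences of two distributions. By \eqref{eq:slater}, $P+\nu$ is therefore a combination of five members of $\cP$ whose coefficients sum to one and have absolute sum at most $1+2r/\gamma$. Note that $\arcosh(1+2r/\gamma)\le2(r/\gamma)^{1/2}$. For a bounded statistic $u$ of $m$ observations, put $G(\mu)=\int u\,\mathrm d\mu^{\otimes m}$. Lemma~\ref{lem:curve}b), applied to $(2/m)\log|G|$ as a function of the five coefficients, gives
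\begin{equation}\label{eq:growth}
|G(P+\nu)|\le\exp\{2m(r/\gamma)^{1/2}\}\sup_{\cP}|G| .
\end{equation}
Call a function \emph{admissible} if it belongs to the family in \eqref{eq:V}. The same argument shows that every admissible $v$ satisfies
\begin{equation}\label{eq:near}
v(p+\nu)\le-\kappa+4(r/\gamma)^{1/2}
\end{equation}
for $p\in\cP_A$ and $\nu$ supported on $A$.

\begin{lemma}\label{lem:V}
Let $V=V_{A,\kappa}$ and $\omega(r)=4(r/\gamma)^{1/2}+2r\gamma^{-1/2}$.
\begin{enumerate}[a)]
\item We have $|V(z)-V(z')|\le\omega(\|z-z'\|_1)$. The function $V$ is admissible, and $V\ge\Phi_A-\kappa$.
\item If $A\subseteq A'$, then $V_{A',\kappa}\le V_{A,\kappa}$ on $H_A$.
\item If $v\le0$ is plurisubharmonic on $D=D_A(\kappa,\eta)$, and $v\le-b<0$ on $\cP_A$, then $v\le b(V+\eta)/(\kappa-\eta)$ on $D$.
\item With $\kappa_0=\log(1+\epsilon_0^2/\bar\varphi^2)$, we have $\Delta(\kappa)\le\max(0,\kappa-\kappa_0)$.
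\end{enumerate}
\end{lemma}

\begin{proof}
a) Let $v$ be admissible and let $\nu$ have mass zero and $\|\nu\|_1\le r$. By \eqref{eq:near} and the Lipschitz property of $\Phi_A$, the function $v(\cdot+\nu)-\omega(r)$ is admissible. This gives the modulus of continuity, and $V$ is admissible by (P1). The function $\Phi_A-\kappa$ is admissible too.

b) We have $\cP_A\subseteq\cP_{A'}$, and $\Phi_{A'}\le\Phi_A$ on $H_A$. So the restriction of $V_{A',\kappa}$ to $H_A$ is admissible.

c) The function $v'=(\kappa-\eta)v/b-\eta$ is at most $-\eta$ on $D$ and at most $-\kappa$ on $\cP_A$, while $V=-\eta$ on $\partial D$. By (P2) and $\Phi_A\ge0$, the function equal to $\max(v',V)$ on $D$ and to $V$ elsewhere is admissible. Hence $v'\le V$.

d) If $z\in D_A(\kappa,\eta)$, then $\Phi_A(z)<\kappa-\eta$ by a). Thus for some $p\in\cP_A$,
\[
\|z-p\|_1^2\le\sum_a|z_a-p_a|^2/p_a<e^{\kappa-\eta}-1 .
\]
When $\kappa-\eta\le\kappa_0$, the map $z\mapsto F(z\varphi)$ is therefore the required extension.
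\end{proof}

\begin{lemma}\label{lem:var}
Let $u$ be a bounded real statistic of $m\le n$ observations, with mean $G$, and let $U$ be its average over all ordered subsamples of size $m$ from $n$ observations. Let $M_r$ be the supremum of $|G(P+\nu)|$ over $P\in\cP$ and complex $\nu$ of mass zero with $\|\nu\|_1\le r$. Then for every $P\in\cP$ and integer $J\ge1$,
\[
\var_PU\le M_r^2\sum_{j=1}^J\Big(\frac{4e^2j}{r^2n}\Big)^j+\Big(\frac mn\Big)^JE_Pu^2 .
\]
\end{lemma}

\begin{proof}
The variance formula of \citet{hoeffding1948} reads $\var_PU=\sum_{j=1}^m\binom nj^{-1}E_Pg_j^2$, where
\[
g_j(x_1,\ldots,x_j)=\frac1{j!}\,\partial_{t_1}\cdots\partial_{t_j}G\Big\{P+\sum_it_i(\delta_{x_i}-P)\Big\}\Big|_{t=0}
\]
is $\binom mj$ times the $j$th canonical kernel. Cauchy's inequality on $|t_i|\le r/(2j)$ gives $|g_j|\le M_r(2e/r)^j$. Together with $\binom nj\ge(n/j)^j$, this bounds the terms with $j\le J$. For $j>J$ we have $\binom mj/\binom nj\le(m/n)^J$, and the formula with $n=m$ gives $\sum_j\binom mj^{-1}E_Pg_j^2\le E_Pu^2$.
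\end{proof}

\section{Proof of Proposition~\ref{prop:main}}\label{app:prop}

Both $\cE$ and $\cE_A$ lie between the maximum and the sum of their values for the coordinates of $T$, and $\Delta$ is the maximum of its values for the coordinates. It suffices to prove the two implications below for real $T$. Note that $\cE\ge\cE_A\ge\sup_{\cP_A}|T|^2/2$, which is positive for some $A$ because $T$ is not constant and the points $P\varphi$ with finitely supported $P\in\cP$ are dense in $\{P\varphi:P\in\cP\}$. So both upper limits are nonnegative. Also $\Delta(\kappa)<\kappa$ by Lemma~\ref{lem:V}d).

\subsection{Good statistics force an extension}\label{app:lower}

Suppose that $\limsup n^{-1}\log\sup_A\cE_A(e^{\kappa n},n)<\eta_0$, where $0<\eta_0<\eta<\kappa$. We show that $T$ extends at level $(\kappa,\eta)$. There is $n_0$, independent of $A$, such that for each $n\ge n_0$ some $u_n:A^n\to\R$ satisfies
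\[
e^{\kappa n}|G_n(p)-T(p)|^2+E_pu_n^2\le e^{\eta_0n}\quad(p\in\cP_A),\qquad G_n(z)=\sum_{x\in A^n}u_n(x)z_{x_1}\cdots z_{x_n}.
\]
For positive $p$, the Cauchy--Schwarz inequality gives $|G_n(z)|^2\le E_pu_n^2\,(\sum_a|z_a|^2/p_a)^n$. Hence $|G_n|^2\le e^{n(\eta_0+\Phi_A)}$. For $n>n_0$ it follows that
\[
|G_n-G_{n-1}|^2\le4e^{n(\eta_0+\Phi_A)}\ \text{ on }H_A,\qquad |G_n-G_{n-1}|^2\le4e^\kappa e^{n(\eta_0-\kappa)}\ \text{ on }\cP_A .
\]
So $n^{-1}\log\{|G_n-G_{n-1}|^2/(4e^\kappa)\}-\eta_0$ is admissible, and
\[
|G_n-G_{n-1}|^2\le4e^\kappa e^{-(\eta-\eta_0)n}\quad\text{on }D_A(\kappa,\eta).
\]
On this set $\Phi_A<\kappa$, so $|G_{n_0}|^2\le e^{2\kappa n_0}$. Therefore $G_n$ converges uniformly on $D_A(\kappa,\eta)$ to a holomorphic function, with a bound independent of $A$. The limit equals $T$ on $\cP_A$. Thus $\Delta(\kappa)$ is at most the second upper limit in the proposition.

\subsection{An extension yields good statistics: finite sample space}

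\begin{lemma}\label{lem:finite}
Fix $A$ and $0<\eta<\eta'<\kappa$. There is a constant $C_A$ with the following property. For every holomorphic $h$ on $D_A(\kappa,\eta)$ with $|h|\le1$, and every $n$, there is $u:A^n\to\C$ such that
\[
|E_pu-h(p)|^2\le C_Ae^{-(\kappa-\eta')n},\qquad E_p|u|^2\le C_Ae^{\eta'n}\qquad(p\in\cP_A).
\]
\end{lemma}

\begin{proof}
For $z\in\C^A$ with $\sigma(z)=\sum_az_a\ne0$, let
\[
W(z)=V_{A,\kappa}\{z/\sigma(z)\}+2\log|\sigma(z)| .
\]
This function is plurisubharmonic and $W(z)\le2\log\|z\|_A$. By (P3) it extends to $\C^A$, with the same bound and with $W(\zeta z)=W(z)+2\log|\zeta|$. By (P4) the domain $\Omega=\{W<-\eta\}$ is pseudoconvex, and $\Omega\cap H_A=D_A(\kappa,\eta)$. Choose $\eta''\in(\eta,\eta')$. Since $W=-\kappa$ on $\cP_A$, the domain $\Omega$ contains the compact set
\[
\Sigma=\{z:\|z\|_A\le e^{-\eta''/2}\}\cup\{\zeta p:\ p\in\cP_A,\ |\zeta|\le e^{(\kappa-\eta'')/2}\}.
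\]

By Cartan's theorem, restriction maps the Fr\'echet space of holomorphic functions on $\Omega$ onto the corresponding space on $D_A(\kappa,\eta)$. By the open mapping theorem, $h$ has an extension $\tilde h$ with $|\tilde h|\le C$ on $\Sigma$, where $C$ does not depend on $h$. Write $\tilde h=\sum_{m\ge0}h_m$ with $h_m$ homogeneous of degree $m$. The set $\Sigma$ is invariant under multiplication by scalars of modulus one, so Cauchy's inequality gives $|h_m|\le C$ on $\Sigma$. By homogeneity,
\begin{equation}\label{eq:hm}
|h_m(z)|\le Ce^{\eta''m/2}\|z\|_A^m\quad(z\in\C^A),\qquad |h_m(p)|\le Ce^{-(\kappa-\eta'')m/2}\quad(p\in\cP_A).
\end{equation}

Let $u_m$ be the symmetric function with $h_m(z)=\sum_{x\in A^m}u_m(x)z_{x_1}\cdots z_{x_m}$, so that $E_pu_m=h_m(p)$. Fix a positive $p\in\cP_A$ and put $z_a=p_a^{1/2}\xi_a$, where $\xi$ is uniform on the unit sphere of $\C^A$. Then $\|z\|_A\le1$. Distinct monomials in $\xi$ are orthogonal, and $E|\xi^\alpha|^2=\alpha!\,(|A|-1)!/(m+|A|-1)!$ for a multi-index $\alpha$ of degree $m$. Hence
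\[
E_p|u_m|^2=\binom{m+|A|-1}{m}E|h_m(z)|^2\le C^2(m+1)^{|A|}e^{\eta''m}.
\]
By continuity this bound holds for all $p\in\cP_A$. Take $u=\sum_{m\le n}u_m(x_1,\ldots,x_m)$. The bound on the bias follows from \eqref{eq:hm}, and the bound on the second moment from Minkowski's inequality.
\end{proof}

\subsection{An extension yields good statistics: general sample space}

Let $T$ extend at level $(\kappa,\eta_0)$, with extensions $T_A$, and let $M$ bound $|F|$ and all $|T_A|$. By the identity theorem, $T_A(z)=F(z\varphi)$ near $\cP_A$. Fix $\eta_0<\eta_1<\eta_2<\eta_3<\kappa$ and $\delta\in(0,1)$. Choose $r>0$ with $\omega(r)<\eta_1-\eta_0$.

\paragraph{Rounding.}
For every $\epsilon>0$ there are a finite set $A$ and a Markov kernel $\Pi$ from $\cX$ to $A$ such that
\[
P\Pi\in\cP_A\quad(P\in\cP),\qquad\|\nu_x\varphi\|\le\epsilon\quad(x\in\cX),\qquad\text{where }\nu_x=\delta_x-\Pi(x,\cdot).
\]
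Indeed, let $\mathcal C$ contain the ball of radius $r_0$ about $P_0\varphi$, and let $s\in(0,1)$. Take a measurable map $x\mapsto x'$ into a finite set $A$ with $\|\varphi(x)-\varphi(x')\|\le sr_0$, and put $\Pi(x,\cdot)=(1-s)\delta_{x'}+sP_0$. Then $P\Pi\varphi$ is a convex combination of $P\varphi$ and a point of the ball, and $\|\nu_x\varphi\|\le s(r_0+2\bar\varphi)$.

Let $\epsilon<\epsilon_0\min(1,1/r)$, $P\in\cP$ and $p=P\Pi$. Since $P\varphi-p\varphi=\int\nu_x\varphi\,P(\mathrm dx)$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
T(P)=\sum_{j\ge0}\int c_j(p;y)\,P^{\otimes j}(\mathrm dy),\qquad c_j(p;y)=\frac1{j!}D^jF(p\varphi)[\nu_{y_1}\varphi,\ldots,\nu_{y_j}\varphi].
\end{equation}

\paragraph{Continuation of the coefficients.}
Cauchy's inequality on a polydisc of radii $\epsilon_0/(2j\epsilon)$ shows that
\begin{equation}\label{eq:creal}
|c_j(\cdot;y)|\le M(2e\epsilon/\epsilon_0)^j\quad\text{on }\cP_A .
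\end{equation}
Let $A'=A\cup\{y_1,\ldots,y_j\}$. If $z\in D_A(\kappa,\eta_1)$ and $|t_i|\le r/(2j)$, then $z+\sum_it_i\nu_{y_i}\in D_{A'}(\kappa,\eta_0)$ by Lemma~\ref{lem:V}a) and b). Consequently
\[
c_j(z;y)=\frac1{j!}\,\partial_{t_1}\cdots\partial_{t_j}T_{A'}\Big(z+\sum_it_i\nu_{y_i}\Big)\Big|_{t=0}
\]
is a holomorphic extension of $c_j(\cdot;y)$ to $D_A(\kappa,\eta_1)$, bounded by $M(2e/r)^j$. For $j\ge1$ apply Lemma~\ref{lem:V}c) to $\log|c_j(\cdot;y)|-\log\{M(2e/r)^j\}$, where \eqref{eq:creal} allows $b=j\log\{\epsilon_0/(\epsilon r)\}$. We obtain, for all $j\ge0$,
\begin{equation}\label{eq:ccomplex}
|c_j(\cdot;y)|\le M\beta^j\quad\text{on }D_A(\kappa,\eta_2),\qquad\beta=\frac{2e}r\Big(\frac{\epsilon r}{\epsilon_0}\Big)^{(\eta_2-\eta_1)/(\kappa-\eta_1)} .
\end{equation}
Neither $r$ nor the exponent depends on $A$. We can therefore fix $\epsilon$, and with it $A$, so that $\beta\le1/2$ and $\beta^\delta\le e^{-\kappa}$.

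\paragraph{The statistic.}
Let $J=\lceil\delta n\rceil$ and $m=n-J$. For $j\le J$ and $y\in\cX^j$, Lemma~\ref{lem:finite} and \eqref{eq:ccomplex} give a statistic $u_j(\cdot;y)$ on $A^m$ that estimates $c_j(\cdot;y)$ on $\cP_A$. Its bias is at most $C\beta^je^{-(\kappa-\eta_3)m/2}$ and its $L^2$ norm is at most $C\beta^je^{\eta_3m/2}$.

To make the choice measurable in $y$, note that $c_j(p;y)$ is Lipschitz in the vectors $\nu_{y_i}\varphi$, uniformly in $p\in\cP_A$, and that these vectors range over a totally bounded set. So $\cX^j$ splits into finitely many measurable cells on which $c_j$ varies by at most $\beta^J/(J+1)$. We use one representative $y$ in each cell, which adds at most $\beta^J$ to the total bias.

Now let $u(x_1,\ldots,x_n)$ be the real part of
\[
\sum_{j=0}^J\ \sum_{a\in A^m}u_j(a;x_{m+1},\ldots,x_{m+j})\prod_{i=1}^m\Pi(x_i,a_i).
\]
The rounded observations $a_i$ form a sample from $p\in\cP_A$ that is independent of $x_{m+1},\ldots,x_n$. By \eqref{eq:taylor}, \eqref{eq:ccomplex} and Jensen's inequality, uniformly in $P\in\cP$,
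\[
|E_Pu-T(P)|\le Ce^{-(\kappa-\eta_3)m/2}+C\beta^J,\qquad E_Pu^2\le Ce^{\eta_3m}.
\]
As $\beta^J\le e^{-\kappa n}$, this gives $\cE(e^{\kappa n},n)\le Ce^{(\eta_3+\kappa\delta)n}$. Let $\delta\downarrow0$, $\eta_3\downarrow\eta_0$ and $\eta_0\downarrow\Delta(\kappa)$. The first upper limit in the proposition is then at most $\Delta(\kappa)$, which completes the proof. \qed

\section{Proofs of Theorems~\ref{thm:threshold} and~\ref{thm:rate}}\label{app:thms}
\subsection{Auxiliary results}

The first lemma removes the subexponential factors left by Proposition~\ref{prop:main}.

\begin{lemma}\label{lem:efficient}
If $0<\kappa<\kappa^*$, there are statistics $u_n^*$ of $n$ observations such that
\[
\sup_{P\in\cP}|E_Pu_n^*-T(P)|\le Ce^{-\kappa n/2},\qquad\sup_{P\in\cP}E_P|u_n^*-E_Pu_n^*|^2\le C/n .
\]
\end{lemma}

\begin{proof}
We treat each coordinate separately. Choose $\kappa_1\in(\kappa,\kappa^*)$, so that $\Delta(\kappa_1)=0$. By Proposition~\ref{prop:main} there are statistics $u_m$ with means $G_m$ such that, uniformly on $\cP$,
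\[
|G_m-T|\le e^{-\kappa_1m/2+o(m)},\qquad E_Pu_m^2\le e^{o(m)} .
\]
In particular $|G_m-G_{m-1}|\le Ce^{-\kappa_1m/4}$ on $\cP$. Choose $r$ with $2(r/\gamma)^{1/2}=\kappa_1/8$, apply \eqref{eq:growth} to each difference, and sum. The quantity $M_r$ of Lemma~\ref{lem:var}, computed for $G_m$, is then bounded in $m$.

Let $m=\lfloor\vartheta n\rfloor$ with $\kappa/\kappa_1<\vartheta<1$, and let $u_n^*$ be the subsample average of $u_m$. It has the required bias. Apply Lemma~\ref{lem:var} with $J=\lfloor r^2n/(8e^2)\rfloor$. The $j$th term of the sum is at most $Cj2^{-j}/n$, and the remaining term is $\vartheta^Je^{o(n)}=o(1/n)$.
\end{proof}

The second lemma is a version of the duality of \citet{juditsky2009} and \citet{polyanskiy2019}. We prove it because we need constants that do not depend on $A$.

\begin{lemma}\label{lem:two}
There is $C$ such that for all $A$, $K$, $n$ and $s\in(0,1/4]$ there are $Q,Q'\in\cQ$ whose data distributions are within total variation distance $s$ and
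\[
|\lambda^*(Q)-\lambda^*(Q')|\ge sK^{-1/2}\{C^{-1}\cE_A(K,n)^{1/2}-C\}.
\]
\end{lemma}

\begin{proof}
For some coordinate $T_i$ of $T$,
\[
d:=\inf_{u:A^n\to\R}\Big\{\sup_{p\in\cP_A}|T_i(p)-E_pu|+K^{-1/2}\sup_{p\in\cP_A}(E_pu^2)^{1/2}\Big\}\ge\Big\{\frac{\cE_A(K,n)}{qK}\Big\}^{1/2}.
\]
The expression in the first braces is the maximum of
\[
\int(T_i-E_pu)\,\mathrm d\sigma+K^{-1/2}\Big(\int E_pu^2\,\mathrm d\mu\Big)^{1/2}
\]
over signed measures $\sigma$ with $\|\sigma\|_1\le1$ and probability measures $\mu$ on $\cP_A$. This function is convex in $u$. It is concave and continuous in $(\sigma,\mu)$, which ranges over a convex set that is compact for weak convergence. By the minimax theorem of \citet{sion1958} and homogeneity in $u$, there is a pair $(\sigma,\mu)$ with
\[
\int T_i\,\mathrm d\sigma=d,\qquad\Big(\int E_pu\,\mathrm d\sigma\Big)^2\le K^{-1}\int E_pu^2\,\mathrm d\mu\quad\text{for all }u.
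\]
Taking $u=1$ gives $|\sigma(\cP_A)|\le K^{-1/2}$. The measure $\sigma'=\sigma-\sigma(\cP_A)\mu$ has mass zero and norm at most $2$, and $\int T_i\,\mathrm d\sigma'\ge d-K^{-1/2}\sup|T_i|$. By centring $u$, we see that $\sigma'$ satisfies the same inequality as $\sigma$.

Put $Q_0=|\sigma'|/4+(1-\|\sigma'\|_1/4)\mu$ and $Q_s=Q_0+s\sigma'$. Both are probability measures, and $Q_0\ge\mu/2$. The $\chi^2$ divergence between the laws of one group under $Q_s$ and $Q_0$ is
\[
\sup_u\frac{(s\int E_pu\,\mathrm d\sigma')^2}{\int E_pu^2\,\mathrm dQ_0}\le\frac{2s^2}K .
\]
Let $Q=(1-c)Q_*+cQ_0$ and $Q'=(1-c)Q_*+cQ_s$. Since $T$ is bounded, both lie in $\cQ$ for a small $c>0$ that depends only on the model. By joint convexity, mixing does not increase the $\chi^2$ divergence. For $K$ groups it is therefore at most $e^{2s^2}-1\le4s^2$, so the total variation distance is at most $s$. Finally, $E_{Q'}T_i-E_QT_i=cs\int T_i\,\mathrm d\sigma'$, and $\nabla\psi$ is Lipschitz on $\Lambda$.
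\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

Lemma~\ref{lem:V}d) gives $\kappa^*\ge\kappa_0>0$. By \eqref{eq:near}, the set $D_A(\kappa,1)$ contains any given ball of $H_A$ once $\kappa$ is large. So if $\kappa^*=\infty$, then $T$ extends to all of $H_A$.

a) Apply Lemma~\ref{lem:efficient} with $\kappa$ between $\limsup n^{-1}\log K$ and $\kappa^*$. It shows that \eqref{eq:criterion} is $O(1/n)$, and the rest of the argument uses nothing else about $u$. The errors $e_k=u_k-T(P_k)$ are independent and identically distributed, with $|Ee_k|^2\le C/(Kn)$ and $E|e_k|^2\le C/n$. Hence
\[
E\Big|K^{-1}\sum_kv_ke_k\Big|^2\le|Ee_1|^2+2K^{-1}E|e_1|^2\le C/(Kn).
\]
The weighted means $\tilde\tau=\sum_kv_ku_k/\sum_kv_k$ and $\tilde\tau^\circ=\sum_kv_kT(P_k)/\sum_kv_k$ thus differ by $O_P\{(Kn)^{-1/2}\}$.

The draws $\tilde\lambda$ and $\tilde\lambda^\circ$ maximize $\lambda^T\tau-\psi(\lambda)+w_g\log\pi(\lambda)/\sum_kv_k$ over $\Lambda$, for $\tau=\tilde\tau$ and $\tau=\tilde\tau^\circ$ respectively. When $K$ is large and $\sum_kv_k\ge K/2$, this function is strongly concave on $\Lambda$ with a fixed constant, so its maximizer is Lipschitz in $\tau$. This proves the first display of the theorem.

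The vectors $T(P_k)$ are bounded, independent and identically distributed. By the Lindeberg theorem, the law of $K^{1/2}\{\tilde\tau^\circ-K^{-1}\sum_kT(P_k)\}$ under the weights tends to $N(0,I_g)$ in probability. Since $\lambda^*$ is interior to $\Lambda$, the first-order condition gives $\tilde\lambda^\circ=(\nabla\psi)^{-1}(\tilde\tau^\circ)+O_P(1/K)$. The delta method yields the stated limit for $\tilde\lambda^\circ$, and hence for $\tilde\lambda$.

b) Choose $\kappa$ between $\kappa^*$ and $\liminf n^{-1}\log K$, and let $c=\Delta(\kappa)/7>0$. By Proposition~\ref{prop:main}, for infinitely many $n$ there is $A$ with $\cE_A(K,n)\ge\cE_A(e^{\kappa n},n)\ge e^{6cn}$. Apply Lemma~\ref{lem:two} with $s=e^{-cn}$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $\mathcal R$ be the minimax risk. For any statistic $u$, the estimator $\hat\lambda_u=\argmax_{\lambda\in\Lambda}\sum_k\{\lambda^Tu_k-\psi(\lambda)\}$ is a Lipschitz function of $K^{-1}\sum_ku_k$. Therefore
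\begin{equation}\label{eq:plug}
K\sup_{Q\in\cQ}E|\hat\lambda_u-\lambda^*(Q)|^2\le C\sup_{P\in\cP}\{K|E_Pu-T(P)|^2+E_P|u|^2\},
\end{equation}
and $K\mathcal R\le C\cE(K,n)$.

Conversely, Lemma~\ref{lem:two} with $s=1/4$ and Le Cam's two-point inequality give $(K\mathcal R)^{1/2}\ge C^{-1}\sup_A\cE_A(K,n)^{1/2}-C$. Also $K\mathcal R\ge C^{-1}$. To see this, mix $Q_*$ with atoms at two distributions where $T$ differs, and move a mass of order $K^{-1/2}$ from one atom to the other. Together these bounds give
\[
C^{-1}\sup_A\cE_A(K,n)\le K\mathcal R\le C\cE(K,n).
\]
Replacing $K$ by $e^{\kappa n}$ changes the outer terms by factors $e^{o(n)}$, so Proposition~\ref{prop:main} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}

Here $\gamma=1$, so \eqref{eq:norms} gives $\Phi_A=2\log\cosh y$, where $y(z)=\arcosh\|z\|_1$. The function $y$ is the Siciak extremal function of the real simplex, and in particular it is plurisubharmonic on $H_A$ \citep{baran1988,klimek1991}. Moreover,
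\[
\cI(s)=\sup_{y\ge0}(sy-\log\cosh y),
\]
and for $s<1$ the supremum is attained where $\tanh y=s$. Since $\kappa\ge2\cI(s_\kappa)$, the function $2s_\kappa y-\kappa$ is admissible. Hence
\begin{equation}\label{eq:tangent}
V_{A,\kappa}\ge2s_\kappa y-\kappa .
\end{equation}

If $s_\kappa=1$, Lemma~\ref{lem:curve}b) gives equality in \eqref{eq:tangent}. If $s_\kappa<1$, let $\tanh y_1=s_\kappa$. On $\{y=y_1\}$ we have $V_{A,\kappa}\le2\log\cosh y_1=2s_\kappa y_1-\kappa$. Lemma~\ref{lem:curve}a) then gives equality on $\{y\le y_1\}$, and outside this set the right side of \eqref{eq:tangent} is positive. In both cases
\[
D_A(\kappa,\eta)=\{z\in H_A:y(z)<(\kappa-\eta)/(2s_\kappa)\}.
\]
By the definition of $\rho$, this yields $\Delta(\kappa)=\max(0,\kappa-2\rho s_\kappa)$.

The ratio $\kappa/(2s_\kappa)$ equals $\cI(s_\kappa)/s_\kappa$ for $\kappa\le\log4$ and $\kappa/2$ afterwards. It increases continuously from $0$ to $\infty$, and at $\kappa=\log4$ it equals $\log2=\arcosh(5/4)$. Solving $\kappa/(2s_\kappa)=\rho$ gives $\kappa^*$. Finally, $\kappa\ge2\cI(s_\kappa)\ge s_\kappa^2$, so for finite $\rho$ we have $\kappa^*\le2\rho(\kappa^*)^{1/2}$. Thus $\kappa^*\le4\rho^2\le8(R-1)$. \qed

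\section{Proof of Theorem~\ref{thm:algorithm}}\label{app:algorithm}

We treat each coordinate separately. Equip $\cP$ with the uniform distribution, and the count vectors of size $m$ with the induced marginal distribution, and write $\|\cdot\|$ for both $L^2$ norms. The operator $Su(p)=E_pu$ is a contraction, and its adjoint $S^*$ is the posterior mean. Hence $\Xi=S^*S$ and $u^{(1)}=S^*T$.

Let $u_0$ be any symmetric statistic of $m$ observations, and write $T=Su_0+b$. Then
\[
u^{(L)}-u_0=-(I-S^*S)^Lu_0+\sum_{j<L}(I-S^*S)^jS^*b .
\]
For $0<\beta\le1$ we have $\beta^{1/2}(1-\beta)^L\le L^{-1/2}$ and $\{1-(1-\beta)^L\}\beta^{-1/2}\le L^{1/2}$. The singular value decomposition of $S$ therefore gives
\[
\|u^{(L)}-u_0\|\le\|u_0\|+L^{1/2}\|b\|,\qquad\|S(u^{(L)}-u_0)\|\le L^{-1/2}\|u_0\|+\|b\| .
\]

Next let $G$ be a polynomial of degree at most $2n$. By \eqref{eq:growth} with $r=n^{-2}$ and Cauchy's inequality, $G$ is Lipschitz on $\cP$ with constant $Cn^2\sup_\cP|G|$. As $\cP$ is a convex body of dimension $N-1$, the function $|G|$ exceeds half of its maximum on a set of uniform measure at least $n^{-2N}/C$. So $\sup_\cP|G|\le Cn^{2N}\int|G|$. Applying this to $E_p(u^{(L)}-u_0)^2$ and to $\{E_p(u^{(L)}-u_0)\}^2$, we get
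\begin{equation}\label{eq:oracle}
\sup_{p\in\cP}\Big[L\{E_p(u^{(L)}-u_0)\}^2+E_p(u^{(L)}-u_0)^2\Big]\le Cn^{2N}\big(L\|b\|^2+\|u_0\|^2\big).
\end{equation}

Averaging over subsamples or permutations preserves means and does not increase second moments. Optimizing over $u_0$ thus bounds the right side of \eqref{eq:plug} by $Cn^{2N}\cE(L,m)$. If $n^{-1}\log K\to\kappa$, then $m^{-1}\log L\to\kappa$ and $m/n\to1$. The second assertion of the theorem now follows from Proposition~\ref{prop:main}.

For the first assertion, choose $\kappa$ between $\limsup n^{-1}\log K$ and $\kappa^*$, so that $L\le e^{\kappa m}$ for large $n$. Let $u_0$ be the symmetric statistic $u_m^*$ of Lemma~\ref{lem:efficient}. Then $L\sup|b|^2+\|u_0\|^2\le C$, and \eqref{eq:oracle} gives
\[
K\sup_{p\in\cP}|E_pu-T(p)|^2\le Cn^{2N}2^{-d_n}=o(1/n).
\]
The subsample average of $u_0$ has variance at most $C/m$. To the subsample average of $u^{(L)}-u_0$ we apply Lemma~\ref{lem:var} with $r=n^{-2}$ and $J=\lfloor n^{1/2}\rfloor$. By \eqref{eq:growth} and \eqref{eq:oracle}, its variance is at most
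\[
Cn^{2N}\big\{2^{-d_n}J(Cn^4)^J+e^{-Jd_n/n}\big\}=o(1/n).
\]
So \eqref{eq:criterion} is $O(1/n)$, and the proof of Theorem~\ref{thm:threshold}a) applies. \qed

\end{document}
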